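# Near-Optimal Path Reuse with Coherent Shifts: Beyond Fixed-Neighbor ReSTIR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized resampled importance sampling (GRIS) explains when paths can be shared between pixels without bias. It leaves open how much error sharing can remove at a given cost. We answer this question, up to logarithmic factors, for still images with scalar integrands and *coherent* shift mappings, which preserve a fixed description of the path.

Consider an image with $N$ pixels and unit mean brightness, and a path sampler with tractable PDFs and contributions bounded by $C$. Two scene quantities control the error. The *peak density* $\kappa$ counts the connected screen regions lit by a path, and the *mismatch* $h$ compares the integrands of adjacent pixels. Our unbiased resampler uses one new path and an expected $O(\log N)$ shifts per pixel. Its mean pixel variance is at most $24C\kappa+O((h+1/N)\log^3N)$. Conversely, for $1\le C\le N$ and $1/N\le\kappa\le h\le1$, every algorithm making $B\ge1$ black-box evaluations per pixel has worst-case mean squared error $\Omega((C\kappa+h)/B)$.

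ReSTIR with sample-independent neighbors and the integrand as its target cannot attain this rate. On a scene with thin features, its mean variance is $N^{1/2-o(1)}$ or more at any polylogarithmic cost per pixel, whichever unbiased weights it uses. Ours is $O(\log^3N)$.

**CCS Concepts:** • Computing methodologies → Rendering.

## 1 INTRODUCTION

An important light path can be expensive to find and yet useful to thousands of pixels. ReSTIR [Bitterli et al. 2020] exploits this by repeatedly resampling between pixels. The GRIS theory of Lin et al. [2022] makes such reuse unbiased for correlated paths from different domains.

The appeal of repeated reuse is that the number of candidates behind each pixel can grow exponentially with the number of passes. The GRIS guarantees do not convert this growth into accuracy. Their convergence conditions ask for a growing number of *canonical* samples, drawn for the pixel itself. With one canonical sample, Lin et al. observe that widening the reuse window eventually increases error. They also list tiny geometry and sharp caustics as unresolved cases.

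We ask what the best possible reuse algorithm achieves with a small budget per pixel. Roughly, the inefficiency of the path sampler needs to be paid once per connected region that a path lights, whatever the size or shape of that region. The remaining error depends on differences between adjacent pixels, and not on the path sampler.

Our contributions are:

- An unbiased resampler with this guarantee, which needs no reuse radius or confidence cap (Theorem 1).
- A lower bound for all black-box algorithms, including biased and adaptive ones. It matches up to logarithms in the parameter range given above (Theorem 2).
- A scene on which $L$ passes of ReSTIR, with $D$ sample-independent neighbors and the integrand as target, reduce the second moment by at most $\exp(O(\log(2L)\log(LD\log N)))$ on a constant fraction of the pixels (Theorem 3).

The upper bound requires:

- coherent shift mappings (Definition 3.1),
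- a non-negative scalar integrand, used as its own target function, and
- a path sampler with bounded contributions, whose PDF can be evaluated at shifted paths.

It needs no smoothness of the integrand. All bounds concern a still image, and our guarantee is for the error averaged over its pixels. The paper is theoretical and reports no timings. Starred sections (⋆) contain analysis that is not needed to implement the algorithm.

### 1.1 Paper Roadmap

Section 2 covers related work. Section 3 recalls GRIS and defines the two scene quantities. Section 4 gives the algorithm and its guarantee, and Section 5 derives the variance bound from three lemmas. Section 6 states the lower bounds, and Section 7 discusses examples and limitations. Appendix A contains all deferred proofs.

| Symbol | Meaning |
|---|---|
| $V$, $n$, $N$, $k$ | Pixel grid $\{0,\dots,n-1\}^2$, with $n\ge2$ a power of two, $N=n^2$, $k=\log_2N$ |
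| $z\in(\mathcal Z,\nu)$ | Path label, shared between pixels |
| $f_i(z)$, $p_i(z)$ | Integrand and source PDF of pixel $i$ |
| $I_i$, $\bar I$ | Pixel value $\int f_i\,d\nu$, and its mean over $V$ |
| $C$ | Contribution bound, $f_i\le Cp_i$ |
| $\kappa$, $h$ | Peak density and mismatch |
| $\tau$ | Largest weight of a resampled list entry |
| $c$, $c'$ | Positive absolute constants, which may change between uses |

Table 1. *Notation.*

## 2 BACKGROUND

Path reuse [Bekaert et al. 2002] shares all paths in a tile using multiple importance sampling (MIS) [Veach and Guibas 1995], at a cost quadratic in the tile size. Gradient-domain rendering [Kettunen et al. 2015] and multilevel methods [Heinrich and Sindambiwe 1999; Keller 2001] instead estimate differences between integrals. Heinrich and Sindambiwe prove optimal rates over smoothness classes, the closest precedent for our Theorems 1 and 2. Since those differences are sampled from the source PDFs, their variance still carries the sampler's inefficiency. Our bound separates the two effects.

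### 2.1 Resampling Algorithms

ReSTIR and GRIS build on resampled importance sampling [Talbot 2005]. Later work reduces correlation through mutations [Sawhney et al. 2024], lowers the cost of spatial reuse [Lin et al. 2026], and improves neighbor selection [Hedstrom et al. 2026; Junkins et al. 2026]. We know of no matching upper and lower error bounds for this family.

Our second stage uses the communication pattern of butterfly resampling, which Heine et al. [2014] analyze for particles with one common target.

### 2.2 Random Walks in Screen Space

Our first stage follows the idea of energy redistribution [Cline et al. 2005]. Its stopping rule comes from the Restore process [Wang et al. 2021], brought to rendering by Holl et al. [2024]. Its acceptance rule is Barker's [1965]. Its jump lengths are roughly log-uniform, as in the lens perturbations of Veach and Guibas [1997] and the networks of Kleinberg [2000].

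What we add is the combination of the two stages and its analysis. The analysis adapts eigenvalue counting by coverings [Rozenblum 1972] and truncation over levels [Maz'ya 2011]. Theorem 2 uses a standard bandit argument [Auer et al. 2002]. Theorem 3 is inspired by distances in critical long-range percolation [Ding and Sly 2013; Bäumler 2022], but must handle arbitrary neighbor graphs.

## 3 GENERALIZED RIS REVIEW

A random sample $Y$ has *unbiased contribution weight* $W$ if $\mathbb E[g(Y)W]$ equals the integral of $g$ over the support of $Y$, for all integrable $g$. GRIS shifts several weighted samples into one pixel and gives each a resampling weight. It selects one in proportion to these weights and sets $W$ to their sum divided by the target function at $Y$.

### 3.1 Coherent Shifts

Shifts are commonly built by holding some data of the path fixed, such as its random numbers or its reconnection vertex and suffix [Lin et al. 2022, Section 7.2]. We call this data the path's label.

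**Definition 3.1 (Coherent shifts).** Shift mappings $T_{i\to j}$ between pixel path spaces $\Omega_i$ are *coherent* if there are a $\sigma$-finite space $(\mathcal Z,\nu)$ and bijections $\Phi_i$ from subsets of $\mathcal Z$ onto $\Omega_i$, with positive Jacobians, such that $T_{i\to j}=\Phi_j\circ\Phi_i^{-1}$ wherever the right side is defined.

Let $f_i(z)\ge0$ and $p_i(z)$ be the integrand and source PDF at $\Phi_i(z)$, multiplied by the Jacobian of $\Phi_i$. Both are zero where $\Phi_i$ is undefined. We assume $f_i\le Cp_i$, which is the *reasonable distribution* condition of GRIS.

Shifting a path with label $z$ to pixel $j$ reveals $f_j(z)$ and $p_j(z)$. We count this as one *evaluation*. Our algorithm moves and reweights samples using only ratios of such values at a common label, so the usual shift Jacobians suffice.

### 3.2 What Makes Reuse Difficult?

For a fixed label, $f=(f_i(z))_{i\in V}$ is an image, which we call the path's *footprint*. An *edge* joins horizontally or vertically adjacent pixels. Connected components also allow diagonal steps.

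For $u>0$, let $n_u$ be the number of components of $\{i:f_i>u\}$ that contain a pixel with $f_i>2u$. Define

$$P(f)=\int_0^\infty n_u\,du,\qquad H(f)=\sum_{\text{edges }\{i,j\}}\big(\sqrt{f_i}-\sqrt{f_j}\big)^2 .$$

A footprint whose superlevel sets are all connected has $P(f)=\frac12\max_i f_i$, whatever its shape.

**Definition 3.2.** The *peak density* and *mismatch* of a scene are

$$\kappa=\frac1N\int P(f(z))\,d\nu(z),\qquad h=\frac1N\int H(f(z))\,d\nu(z).\tag{1}$$

If every footprint is constant on a connected set of $a$ pixels, then $\kappa=\bar I/(2a)$. Path tracing has mean variance up to $C\bar I$. A bound of order $C\kappa$ therefore corresponds to pooling the samples of all $a$ pixels.

## 4 SPREAD-AND-SWEEP RESAMPLING

### 4.1 Overview

The algorithm has two stages. Each new path first walks over its own footprint and leaves weighted copies of itself. Then $k$ passes of pairwise resampling, ordered from long range to short range, even out these weights.

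For $\ell=1,\dots,k$, the *$\ell$-partner* of a pixel is found by flipping the bit of value $2^{\lceil\ell/2\rceil-1}$ in one coordinate. Odd $\ell$ use the horizontal coordinate, and even $\ell$ the vertical one.

Each pixel $j$ stores a list of weighted labels. We view it as a measure $\mu_j$ with total weight $|\mu_j|$. The only parameter is $\tau>0$.

1. *(Initial candidates)* Independently for each pixel $i$, draw $z\sim p_i$. Discard it if $f_i(z)=0$.

2. *(Spread)* Each remaining label $z$ performs an independent continuous-time walk from its pixel. While it is at pixel $j$, the following events occur.
   - For each $r\in\{1,2,4,\dots,n\}$, at rate $1/\tau$, it proposes $j'=j+o$, with $o$ uniform in $\{-r,\dots,r\}^2$.
   - For each $\ell$, at rate $1/\tau$, it proposes the $\ell$-partner $j'$ of $j$.
   - At rate $p_j(z)/f_j(z)$, it stops.

   A proposal inside the image is accepted with probability $f_{j'}(z)/(f_j(z)+f_{j'}(z))$. Others are rejected. The time spent at $j$ is added to $\mu_j$ as a weight on $z$.

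3. *(Sweep)* For $\ell=k,k-1,\dots,1$, all pixels $j$ do the following in parallel.
   - Replace $\mu_j$ by $\lceil|\mu_j|/\tau\rceil$ independent draws from $\mu_j/|\mu_j|$, which share the weight $|\mu_j|$ equally. Empty lists stay empty.
   - Split the weight of each draw $z$ between $j$ and its $\ell$-partner $j'$, in the ratio $f_j(z):f_{j'}(z)$.

4. *(Output)* Draw $Y_i\sim\mu_i/|\mu_i|$ and set $W_i=|\mu_i|/f_i(Y_i)$. An empty list returns a null sample with weight zero.

The split in Step 3 gives exactly the GRIS resampling weights for two inputs with generalized Talbot MIS. The algorithm does not need to know $C$, $\kappa$ or $h$.

### 4.2 The Guarantee

**Theorem 1.** *Assume coherent shifts and $0\le f_i\le Cp_i$. For every $\tau>0$, the weight $W_i\ge0$ is an unbiased contribution weight for $Y_i$ on $\{f_i>0\}$, and*

$$\boxed{\ \frac1N\sum_{i\in V}\operatorname{Var}\big[f_i(Y_i)W_i\big]\ \le\ 24\,C\kappa+c\,\tau k^3\Big(h+\frac{\bar I}{N}\Big).\ }\tag{2}$$

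*Besides the $N$ initial samples, the algorithm makes at most $kN(1+3\bar I/\tau)$ evaluations in expectation.*

*Proof.* Sections 4.3 and 5. □

With $\tau=\bar I$, the expected cost is at most $4\log_2N$ shifts per pixel.

The bound also controls the distribution of the output samples. Let $\bar p_i=f_i/I_i$ be the perfect importance distribution, for $I_i>0$. Since $\mathbb E[W_i\mid Y_i]=1/p_{Y_i}(Y_i)$ [Lin et al. 2022, Theorem A.1], Jensen's inequality gives

$$I_i^2\Big(\int\frac{\bar p_i^2}{p_{Y_i}}\,d\nu-1\Big)\le\operatorname{Var}[f_i(Y_i)W_i].$$

### 4.3 Unbiasedness and Cost ⋆

Fix a label and drop it from the notation. We consider functions on $V_+=\{j:f_j>0\}$, with inner product $\langle g,g'\rangle=\sum_jf_jg_jg'_j$ and norm $\|\cdot\|$. For a pixel $j$ with $\ell$-partner $j'$, define

$$(\Pi_\ell g)_j=\frac{f_jg_j+f_{j'}g_{j'}}{f_j+f_{j'}}.$$

Each $\Pi_\ell$ is an orthogonal projection. Its matrix entry $\Pi_\ell(j,i)$ is the fraction of weight sent from $j$ to $i$ in pass $\ell$.

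The walk's moves are reversible with respect to $f$. Its negative generator $A$, including the stopping rate, is therefore self-adjoint, with

$$\langle g,Ag\rangle=\sum_{j\in V_+}p_jg_j^2+\frac{\mathcal J(g)+\mathcal E(g)}{\tau}.\tag{3}$$

The two kinds of moves contribute

$$\mathcal J(g)=\sum_r\frac1{(2r+1)^2}\sum_{\substack{\{i,j\}\subset V_+\\ |i-j|_\infty\le r}}\frac{f_if_j}{f_i+f_j}(g_i-g_j)^2,\qquad\mathcal E(g)=\sum_{\ell=1}^k\|g-\Pi_\ell g\|^2 .$$

The first term of Equation 3 is at least $\|g\|^2/C$, so $A$ is invertible.

**Lemma 1 (Walk moments).** *Let $X$ be the time integral of $g$ along the walk, and let $\mathbb E_i$ refer to a walk started at $i$. Then*

$$\sum_{i\in V_+}p_i\,\mathbb E_i[X]=\sum_{j\in V_+}f_jg_j,\qquad\sum_{i\in V_+}p_i\,\mathbb E_i[X^2]=2\langle g,A^{-1}g\rangle .$$

*Proof.* Appendix A.1. □

Integrating the first identity over labels shows that $\mathbb E[\mu_j]=f_j\nu$ after Step 2. Resampling preserves this mean. So does splitting, because pixel $j$ receives the fraction $f_j/(f_j+f_{j'})$ of the mean $(f_j+f_{j'})\nu$. Hence, for every integrable function $\varphi$ on $\mathcal Z$,

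$$\mathbb E[\varphi(Y_i)W_i]=\mathbb E\int\frac{\varphi}{f_i}\,d\mu_i=\int_{\{f_i>0\}}\varphi\,d\nu .$$

The expected total duration of the walks is $N\bar I$. Proposals occur at rate $(3k/2+1)/\tau\le2k/\tau$, so Step 2 costs at most $2kN\bar I/\tau$ in expectation. Each of the $k$ passes makes at most $N+N\bar I/\tau$ draws in expectation, and shifts each draw once. This proves the cost bound.

## 5 VARIANCE ANALYSIS ⋆

Let $G_\ell=\Pi_\ell\Pi_{\ell-1}\cdots\Pi_1$, with $G_0$ the identity. The row $G_\ell(j,\cdot)$, extended by zero to $V$, is a probability vector. It describes where weight held at $j$ before pass $\ell$ ends up on average.

Let $\mu_j^\ell$ be the lists before pass $\ell$, and $\mu_j^0$ the final lists. Define the images

$$M_\ell=\sum_j\int G_\ell^z(j,\cdot)\,\mu_j^\ell(dz)\ \in\mathbb R^V .$$

Then $M_0$ is the output image $(f_i(Y_i)W_i)_{i\in V}$. Since $G_\ell=\Pi_\ell G_{\ell-1}$, the difference $M_{\ell-1}-M_\ell$ comes only from the resampling in pass $\ell$, and it has conditional mean zero. With $|\cdot|$ the unweighted Euclidean norm,

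$$\sum_i\operatorname{Var}[M_0(i)]=\sum_i\operatorname{Var}[M_k(i)]+\sum_{\ell=1}^k\mathbb E|M_{\ell-1}-M_\ell|^2 .\tag{4}$$

The first term on the right is the noise of the walks. The second is the noise of the sweep.

### 5.1 Noise of the Sweep ⋆

A *cell* of level $\ell$ is an orbit of the partner maps $1,\dots,\ell$. It is a rectangle of $2^\ell$ pixels. For such a cell $Q$, let $U_Q$ be the uniform probability vector on $Q$, and let $H_Q$ be the part of $H(f)$ from edges inside $Q$. Put

$$\Delta(Q)=\sum_{j\in Q\cap V_+}f_j\,|G_\ell(j,\cdot)-U_Q|^2 .$$

**Lemma 2 (Cells).** *Every cell $Q$ of level $\ell$ satisfies*

$$\text{(a)}\quad\Delta(Q)\le\ell H_Q,\qquad\qquad\text{(b)}\quad\big(\max_Q\sqrt f-\min_Q\sqrt f\big)^2\le128\,\ell H_Q .$$

*Proof.* Appendix A.2. □

Part (a) is the reason for the order of the passes. Reuse at distance $s$ can have $s^2$ times the mismatch of adjacent pixels, but later passes average the resulting noise over about $s^2$ pixels.

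In pass $\ell$, the draws are conditionally independent and have weight at most $\tau$. Let $Q$ be the level-$\ell$ cell containing $j$. Since $U_Q$ does not depend on the label, list $j$ adds conditional variance at most $\tau\int|G_\ell^z(j,\cdot)-U_Q|^2\mu_j^\ell(dz)$. Using $\mathbb E[\mu_j^\ell]=f_j\nu$ and Lemma 2(a), we obtain

$$\sum_{\ell=1}^k\mathbb E|M_{\ell-1}-M_\ell|^2\le\tau k^2Nh .\tag{5}$$

### 5.2 Counting Slow Modes ⋆

The walks leave noise in modes that they mix slowly. The next lemma shows that each slow mode must be paid for by a separate peak or by a large amount of mismatch.

For $u>0$, let $S_u=\{j:2u<f_j\le8u\}$. Let $H_u$ be defined like $H(f)$, with $\sqrt f$ clamped to the interval $[\sqrt u/2,\sqrt u]$.

**Lemma 3 (Slow modes).** *For $u>0$ and $0<\theta\le1/8$, there is a subspace of codimension at most $n_u+64\,\theta H_u/u$ on which*

$$\boxed{\ \|1_{S_u}g\|^2\le\frac{10^4}{\theta}\,\mathcal J(g).\ }\tag{6}$$

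*Proof.* Appendix A.3. □

The proof uses the two dimensions of the screen. A connected set that crosses a box of radius $r$ fills at least a fraction of order $1/r$ of it. Jumps of radius $r$ therefore succeed often enough even along a curve one pixel wide.

### 5.3 Noise of the Walks ⋆

Let $e_i$ be the indicator of pixel $i$. The value $M_k(i)$ is a sum over independent walks of the time integral of $G_ke_i$. Lemma 1 gives

$$\sum_i\operatorname{Var}[M_k(i)]\le2\int\sum_{i\in V_+}\langle G_ke_i,A^{-1}G_ke_i\rangle\,d\nu .\tag{7}$$

Lemma 3 limits the number of slow modes in this sum, and Lemma 2 limits the total weight that the sweep gives to all the others.

**Lemma 4 (Trace bound).** *For every label,*

$$\sum_{i\in V_+}\langle G_ke_i,A^{-1}G_ke_i\rangle\le\frac{8}{\ln2}\,C\,P(f)+c\,\tau k\Big(k^2H(f)+\frac1N\sum_jf_j\Big).$$

*Proof.* Appendix A.4. □

Substitute Lemma 4 into Equation 7, and then Equations 5 and 7 into Equation 4. Since $16/\ln2<24$, dividing by $N$ gives Equation 2. This completes the proof of Theorem 1.

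## 6 LIMITS OF REUSE

### 6.1 Arbitrary Algorithms

Let $\mathcal S(C,\kappa_0,h_0)$ be the class of scenes with $\mathcal Z=[0,1]$, identity shifts and $p_i\equiv1$ that satisfy

$$0\le f_i\le C,\qquad\bar I\le1,\qquad\kappa\le\kappa_0,\qquad h\le h_0 .$$

A *black-box algorithm* evaluates $f_i(z)$ at pairs $(i,z)$ of its choice and returns estimates $\hat I_i$. It may be adaptive, randomized and biased, and its other computation is free.

**Theorem 2.** *Let $n\ge8$, $1\le C\le N$, $1/N\le\kappa_0\le h_0\le1$ and $B\ge1$. Suppose a black-box algorithm makes at most $BN$ evaluations in expectation on every scene in $\mathcal S(C,\kappa_0,h_0)$. Then on some scene in this class,*

$$\boxed{\ \frac1N\sum_i\mathbb E(\hat I_i-I_i)^2\ \ge\ c'\,\frac{C\kappa_0+h_0}{B}.\ }\tag{8}$$

*Proof.* Appendix A.5. □

On this class, one run of our algorithm with $\tau=1$ costs at most $5k$ evaluations per pixel. For $B\ge5k$, we can average $\lfloor B/(5k)\rfloor$ independent runs. In the range of Theorem 2, the smallest achievable worst-case error $\mathrm{MSE}^*$ then satisfies

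$$c'\,\frac{C\kappa_0+h_0}{B}\ \le\ \mathrm{MSE}^*\ \le\ c\,\frac{C\kappa_0\log N+h_0\log^4N}{B}.\tag{9}$$

On this class, allowing bias, denoising or temporal reuse can thus improve the worst-case error at equal total cost by only logarithmic factors.

### 6.2 ReSTIR with Fixed Neighbors

Our walks depend on the path being reused. We now show that neighbor lists chosen in advance cannot replace them.

**Definition 6.1.** A *fixed-neighbor chain* with $L$ passes and fan-in $D$ starts with empty pixels. In each pass, every pixel $i$ draws at most $D$ new samples from $p_i$ and receives the samples held by at most $D$ listed pixels, possibly including itself. It keeps some of those with $f_i>0$. The lists may be random and may depend on the scene, but they are independent of the new samples. A pixel that ends with no sample outputs zero.

This includes chained GRIS with target $f$ and sample-independent neighbors in a still scene, with temporal and spatial passes both counted in $L$. MIS weights, confidence caps and reuse radii are arbitrary.

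**Theorem 3.** *For every power of two $n\ge128$, there is a scene with coherent shifts, $C=n$, $\bar I=1/2$, $C\kappa\le1$ and $h\le2$, with the following property. There are at least $N/8$ pixels with $I_i=1$ at which one-sample path tracing has variance $n-1$ and every unbiased fixed-neighbor chain has*

$$\boxed{\ \operatorname{Var}[\hat I_i]\ \ge\ \frac{n}{\big(2^{12}k^2L^3D\big)^{3+\log_2L}}-1.\ }\tag{10}$$

*Proof.* Appendix A.6. □

If $L$ and $D$ are polylogarithmic in $N$, the denominator is $N^{o(1)}$, and the mean variance is at least $N^{1/2-o(1)}$. On the same scene, Theorem 1 with $\tau=1$ gives mean variance $O(\log^3N)$ at an expected $O(\log N)$ shifts per pixel.

## 7 RESULTS AND DISCUSSION

Table 2 evaluates Equation 2 for simple scenes in which all footprints have the same shape and lie inside the image.

| Footprint | $\kappa$ | $h$ | Mean variance, up to logarithms |
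|---|---|---|---|
| Smooth bump of radius $R$ | $R^{-2}$ | $R^{-2}$ | $C/R^2$ |
| Disk of radius $R$ with a hard edge | $R^{-2}$ | $R^{-1}$ | $C/R^2+1/R$ |
| Any connected set of $R$ pixels, with constant contribution | $R^{-1}$ | $O(1)$ | $C/R+1$ |

Table 2. *Orders of the upper bound for $\bar I=\tau=1$. Path tracing has variance up to $C$.*

*Mixed lighting.* Both $\kappa$ and $h$ are integrals over labels. A scene that mixes broad diffuse light with thin caustics gets the corresponding mixture of these bounds, with no tuning for either.

*Comparison with all-pairs reuse.* Suppose every footprint is constant on a connected set, with $p_j=f_j/C$ for contributing labels. Sharing every sample with every pixel by the balance heuristic has the usual second-moment bound $\frac1N\sum_i\int f_i^2/\sum_jp_j\,d\nu=2C\kappa$. The first term of Equation 2 is twelve times this value.

*Limitations.* The constant $c$ is large and has not been optimized. Errors are correlated between pixels. A single walk is sequential and can make of order $kC/\tau$ proposals, so a GPU implementation would need load balancing.

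The lower bounds use abstract integrands, which we have not realized with geometry and materials. Theorem 3 does not cover targets with enlarged support, or neighbors chosen from reservoir contents as in Hedstrom et al. [2026]. Theorem 2 covers any method that learns about the scene only through evaluations.

## 8 CONCLUSION

For still images with coherent shifts, and in the parameter range of Section 6.1, the optimal worst-case error of path reuse is $(C\kappa+h)/B$ up to logarithms. An algorithm with non-negative unbiased contribution weights attains it. Fixed-neighbor chains can miss it by a polynomial factor, regardless of their MIS weights.

### 8.1 Future Work

*Animation.* Time adds a third dimension to the footprints, and Lemma 3 relies on having two. We do not know the optimal rate for animated scenes.

*Incoherent shifts.* If shifting around a loop of pixels changes a path, its footprint is no longer a planar image. A different notion of peak density would be needed.

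*Logarithms and depth.* It remains open which logarithms in Equation 9 are necessary, and whether the rate is attainable in polylogarithmic parallel time.

## A PROOFS

### A.1 Walk Moments, Section 4.3

For a stopped finite Markov chain, $\mathbb E_i[X]=(A^{-1}g)_i$. Write $X^2$ as twice an integral over ordered pairs of times. The Markov property then gives $\mathbb E_i[X^2]=2\big(A^{-1}(g\cdot A^{-1}g)\big)_i$, with the product taken pointwise.

Since $A1=p/f$, every function $\phi$ on $V_+$ satisfies

$$\sum_ip_i(A^{-1}\phi)_i=\langle A1,A^{-1}\phi\rangle=\langle1,\phi\rangle .$$

Apply this to $\phi=g$ and to $\phi=2g\cdot A^{-1}g$. □

### A.2 Cells, Section 5.1

Both claims are trivial at level 0. A cell $Q$ of level $\ell\ge1$ consists of two cells $Q'$ and $Q''$, matched by the $\ell$-partner map. Partners are joined by straight segments of $s$ edges, where $s^2\le2^{\ell-1}$. Each edge lies on at most $s$ of these segments.

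**(a)** Take partners $j\in Q'$ and $j'\in Q''$ with $f_j+f_{j'}>0$, and put $a=f_j/(f_j+f_{j'})$. Let $d_j=G_{\ell-1}(j,\cdot)-U_{Q'}$, or $d_j=0$ if $f_j=0$. Define $d_{j'}$ likewise. For each of $j,j'$ that lies in $V_+$, its row of $G_\ell$ differs from $U_Q$ by

$$a\,d_j+(1-a)\,d_{j'}+(a-\tfrac12)(U_{Q'}-U_{Q''}).$$

These three vectors are orthogonal, since $d_j$ and $d_{j'}$ are supported on different halves and each sums to zero. Also $|U_{Q'}-U_{Q''}|^2=4\cdot2^{-\ell}$. The pair's contribution to $\Delta(Q)$ is thus at most

$$f_j|d_j|^2+f_{j'}|d_{j'}|^2+2^{-\ell}\frac{(f_j-f_{j'})^2}{f_j+f_{j'}} .$$

The last fraction is at most $2(\sqrt{f_j}-\sqrt{f_{j'}})^2$. By Cauchy–Schwarz along each segment, these fractions sum over all pairs to at most $2s^2H_Q\le2^\ell H_Q$. Hence $\Delta(Q)\le\Delta(Q')+\Delta(Q'')+H_Q$. Induction and $H_{Q'}+H_{Q''}\le H_Q$ give (a).

**(b)** Let $\delta_e$ be the absolute difference of $\sqrt f$ across edge $e$. The means of $\sqrt f$ over $Q$ and over either half differ by at most

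$$2^{-\ell}s\sum_{e\subset Q}\delta_e\le2^{-\ell/2}\sum_{e\subset Q}\delta_e .$$

Fix $x\in Q$, and sum this bound over the nested cells containing $x$. Let $\ell(e)$ be the first level at which these cells contain $e$. Summing the geometric series, $\sqrt{f_x}$ differs from the mean over $Q$ by at most $4\sum_{e\subset Q}2^{-\ell(e)/2}\delta_e$.

At most $2^{m+1}$ edges have $\ell(e)=m$. By Cauchy–Schwarz, the square of this difference is at most $32\,\ell H_Q$. Applying this at a maximum and at a minimum gives (b). □

### A.3 Slow Modes, Section 5.2

Let $K=\{j:f_j>u/4\}$ and $\operatorname{Box}(x,r)=\{j\in V:|j-x|_\infty\le r\}$. For $x\in S_u$, let $r_x$ be the largest $r\in\{1,2,4,\dots,n\}$ with

$$|K\cap\operatorname{Box}(x,r)|\ge\theta r^2 .$$

The radius $r=1$ always qualifies. Go through the boxes $\operatorname{Box}(x,r_x)$ in order of decreasing radius, and keep each box that is disjoint from those already kept. Our subspace consists of the functions whose unweighted sum over $K\cap\operatorname{Box}$ is zero for every kept box.

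*The inequality.* Let $y\in S_u$. Its box meets a kept box of some radius $r\ge r_y$, and all pixels of that kept box lie within distance $3r$ of $y$. For $g$ in the subspace, Jensen's inequality gives

$$g_y^2\le\frac1{\theta r^2}\sum_{j\in K\cap\operatorname{Box}}(g_y-g_j)^2\le\frac9\theta\sum_{j\in K\setminus\{y\}}\frac{(g_y-g_j)^2}{|y-j|_\infty^2}.$$

For $j\in K$ we have $f_y/f_j\le32$, so $f_yf_j/(f_y+f_j)\ge f_y/33$. The smallest available radius $r'\ge|y-j|_\infty$ satisfies $2r'+1\le4|y-j|_\infty$. The pair $\{y,j\}$ therefore has coefficient at least $f_y/(33\cdot16\,|y-j|_\infty^2)$ in $\mathcal J$.

Multiply the display by $f_y$ and sum over $y\in S_u$. Each pair occurs at most twice, and $2\cdot9\cdot33\cdot16<10^4$. This proves Equation 6.

*The number of boxes.* Call a kept box *closed* if it contains the entire component of $\{f>u\}$ through its center. That component meets $\{f>2u\}$, and the kept boxes are disjoint. So at most $n_u$ of them are closed.

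Consider a kept $\operatorname{Box}(x,r)$ that is not closed. Then $r\le n/2$, and the maximality of $r$ gives

$$|K\cap\operatorname{Box}(x,r)|\le|K\cap\operatorname{Box}(x,2r)|<4\theta r^2 .$$

A path in $\{f>u\}$ leads from $x$ out of the box. Inside the box, it visits at least $r+1$ columns or at least $r+1$ rows. By symmetry, assume columns.

Fewer than $r/2$ columns of the box contain $8\theta r$ or more pixels of $K$. So at least $r/2$ visited columns contain fewer than $8\theta r\le r$ such pixels. Every column of the box has at least $r+1$ pixels. In each of these visited columns, a pixel with $f>u$ is thus joined to a pixel with $f\le u/4$ by fewer than $8\theta r$ vertical edges inside the box.

The clamped square root changes by $\sqrt u/2$ along this segment. By Cauchy–Schwarz, the segment contributes at least $u/(32\theta r)$ to $H_u$. The whole box contributes at least $u/(64\theta)$. By disjointness, at most $64\,\theta H_u/u$ kept boxes are not closed. □

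### A.4 Trace Bound, Section 5.3

Call a cell *flat* if $\max_Qf\le2\min_Qf$. Single pixels are flat, so the maximal flat cells partition $V$. For $i\in V_+$ in a maximal flat cell $Q$ of level $m$, put $v_i=G_me_i$. This function is supported in $Q$.

**Step 1: removing the long-range passes.** Define a self-adjoint operator $A_0$ by

$$\langle g,A_0g\rangle=\frac{\|g\|^2}{C}+\frac{\mathcal J(g)}{2k\tau}.$$

We claim that

$$\langle G_ke_i,A^{-1}G_ke_i\rangle\le\langle v_i,A_0^{-1}v_i\rangle .\tag{11}$$

Let $R=\Pi_{m+1}\cdots\Pi_k$, so that $G_ke_i=R^*v_i$ and $\|Rg\|\le\|g\|$. Any orthogonal projection $\Pi$ satisfies

$$\|g-\Pi g'\|^2=\|g-\Pi g\|^2+\|\Pi(g-g')\|^2 .$$

Applying this to one factor of $R$ at a time gives $\|g-Rg\|^2\le\mathcal E(g)$.

Next, $\frac{f_if_j}{f_i+f_j}(g_i-g_j)^2\le f_ig_i^2+f_jg_j^2$. Each of the $k/2+1\le k$ radii therefore contributes at most $\|g\|^2$ to $\mathcal J(g)$. It follows that

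$$\mathcal J(Rg)\le2\mathcal J(g)+2\mathcal J(g-Rg)\le2k\big(\mathcal J(g)+\mathcal E(g)\big).$$

By Equation 3, $\langle Rg,A_0Rg\rangle\le\langle g,Ag\rangle$. Equation 11 now follows from

$$\langle R^*v_i,A^{-1}R^*v_i\rangle=\sup_g\big[2\langle v_i,Rg\rangle-\langle g,Ag\rangle\big]\le\sup_{g'}\big[2\langle v_i,g'\rangle-\langle g',A_0g'\rangle\big].$$

**Step 2: two properties of the $v_i$.** Sums over $i$ are restricted to $V_+$. Let $Q$ be a maximal flat cell of level $m$. We have $\langle v_i,g\rangle=f_i(G_m^*g)_i$ for $i\in Q$, and $G_m^*$ acts within $Q$ as a contraction. Hence

$$\sum_{i\in Q}\langle v_i,g\rangle^2\le\max_Qf\cdot\|1_Qg\|^2 .\tag{12}$$

Moreover,

$$\sum_{i\in Q}\|v_i\|^2=\sum_{j\in Q\cap V_+}f_j|G_m(j,\cdot)|^2=\Delta(Q)+\frac1{|Q|}\sum_{j\in Q}f_j .$$

By Lemma 2(a), the terms $\Delta(Q)$ sum to at most $kH(f)$.

If $Q\ne V$, its parent cell $\hat Q$ is not flat. Lemma 2(b) then gives $(1-2^{-1/2})^2\max_{\hat Q}f\le128\,kH_{\hat Q}$, which bounds the mean of $f$ over $Q$. Each parent has two children, and each edge lies in at most $k$ cells. So these means sum to at most $ck^2H(f)$. Including the case $Q=V$, we get

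$$\sum_i\|v_i\|^2\le ck^2H(f)+\frac1N\sum_jf_j .\tag{13}$$

**Step 3: one brightness level.** Fix $u>0$. Let $V_u$ be the union of the maximal flat cells with $4u<\max_Qf\le8u$. By flatness, $V_u\subset S_u$.

Consider $1_{S_u}A_0^{-1}1_{S_u}$ on functions supported in $S_u$. Let $\gamma_1\ge\gamma_2\ge\dots$ be its eigenvalues, with orthonormal eigenfunctions $\psi_b$. All eigenvalues are at most $C$. They are also the nonzero eigenvalues of $A_0^{-1/2}1_{S_u}A_0^{-1/2}$, so the min–max principle applies to the quotient $\|1_{S_u}g\|^2/\langle g,A_0g\rangle$.

Put $t=2\cdot10^4k\tau$. By Lemma 3, $\gamma_b\le t/\theta$ whenever $b>n_u+64\,\theta H_u/u$. For an integer $a\ge1$, choose $\theta=\min\{1/8,\ au/(128H_u)\}$, read as $1/8$ if $H_u=0$. This yields

$$\gamma_{n_u+a}\le8t+\frac{128\,tH_u}{au}.$$

Let $\omega_b=\sum_{i\in V_u}\langle v_i,\psi_b\rangle^2$. Equation 12 gives $\omega_b\le8u$, and $\sum_b\omega_b=\sum_{i\in V_u}\|v_i\|^2$. Therefore

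$$\sum_{i\in V_u}\langle v_i,A_0^{-1}v_i\rangle=\sum_b\gamma_b\omega_b\le8uCn_u+8t\sum_{i\in V_u}\|v_i\|^2+1024\,t(1+\ln N)H_u .\tag{14}$$

**Step 4: all levels.** Integrate Equation 14 against $du/u$. Each $i\in V_+$ belongs to $V_u$ for a set of levels of measure $\ln2$. The first term on the right integrates to $8CP(f)$.

For the last term, take an edge on which $\sqrt f$ has values $\alpha\le\beta$. Its clamped difference is the length $\lambda_u$ of $[\alpha,\beta]\cap[\sqrt u/2,\sqrt u]$. Each positive number lies in $[\sqrt u/2,\sqrt u]$ for a set of levels of measure $\ln4$. Thus

$$\int\lambda_u^2\,\frac{du}u\le(\beta-\alpha)\int\lambda_u\,\frac{du}u=(\beta-\alpha)^2\ln4,$$

and $\int H_u\,du/u\le H(f)\ln4$. Dividing by $\ln2$ and using Equations 11 and 13 proves Lemma 4. □

### A.5 Arbitrary Algorithms, Section 6.1

**Lemma A.1.** *Let $m\ge2$ be an integer, $b\ge1$ and $1/b\le\sigma\le m$. An algorithm estimates the measures of sets $E_1,\dots,E_m\subset[0,1]$ with $\sum_a|E_a|\le\sigma$. If it makes at most $mb$ membership queries in expectation on every input, then on some input its estimates satisfy $\sum_a\mathbb E(\hat e_a-|E_a|)^2\ge c'\sigma/b$.*

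*Proof.* Let $\varepsilon=2^{-12}$, and choose $q$, $\eta$ and $\delta$ as follows.

- If $\sigma b\le m/2$, take $q=\lfloor\sigma b\rfloor$, $\eta=0$ and $\delta=\varepsilon/b$.
- Otherwise, take $q=\lfloor m/2\rfloor$, $\eta=\sigma/(4m)$ and $\delta=\sqrt{\varepsilon\eta/b}\le\eta$.

In both cases,

$$\eta+\delta\le\tfrac12,\qquad m\eta+q\delta\le\sigma,\qquad\frac{\delta^2}{\eta+\delta}\le\frac\varepsilon b,\qquad q\delta^2\ge\frac{c'\sigma}b .$$

Form $q$ disjoint groups of $s=\lfloor m/q\rfloor\ge2$ indices. Independently in each group, choose one *special* index uniformly. Set $\eta_a=\eta+\delta$ for special indices, and $\eta_a=\eta$ for all others. Split $[0,1]$ into $J$ equal intervals. Independently for each $a$, let $E_a$ consist of $\lfloor\eta_aJ\rfloor$ of them, chosen uniformly. Every such input is admissible.

Under this distribution, at least half of the groups receive at most $2mb/q\le4sb$ queries in expectation. Fix such a group, and treat all sets outside it as internal randomness. Guess that the special index is the one with the largest estimate. Abort with an arbitrary guess before exceeding $16sb$ queries to the group. By Markov's inequality, this changes the guess with probability at most $1/4$.

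Repeated queries to the same interval of the same set can be omitted. For large $J$, the remaining answers are within total variation $1/16$ of independent Bernoulli$(\eta_a)$ trials.

In the Bernoulli model, let $\mathbb P_a$ be the law when $a$ is special, and $\mathbb P_0$ the law when no index is. If $N_a$ counts the queries to $a$, the chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\mathbb E_0[N_a]\,\frac{\delta^2}{(\eta+\delta)(1-\eta-\delta)}\le\frac{2\varepsilon}b\,\mathbb E_0[N_a].$$

Since $\sum_aN_a\le16sb$, the inequalities of Pinsker and Jensen bound the probability of a correct guess by $1/s+\sqrt{16\varepsilon}\le1/2+1/16$.

The original guess is thus wrong with probability at least $1-\frac12-\frac1{16}-\frac1{16}-\frac14=\frac18$. A wrong guess forces a squared error of at least $(\delta-1/J)^2/2\ge\delta^2/4$ within the group, for large $J$. Summing over the groups gives at least $q\delta^2/64$. □

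We now embed this problem into $\mathcal S(C,\kappa_0,h_0)$ in two ways. In both, one evaluation amounts to at most one membership query.

*The mismatch term.* Assign a set $E_a$ to each of the $m=N/4$ pixels with two even coordinates. Let $f_i=1-1_{E_a}$ at these pixels, and $f_i=1$ elsewhere. Every footprint is constant on a connected set, so $\kappa=1/(2N)\le\kappa_0$.

Take $\sigma=h_0N/4$, which ensures $h\le h_0$, and $b=4B$. Then $\sigma\le m$, $\sigma b\ge1$ and $mb=BN$. Lemma A.1 gives a total squared error of at least $c'Nh_0/B$.

*The peak term.* Choose a power of two $w$ with $4\le w\le n/2$ and $1/4\le\kappa_0w^2\le16$. Tile the image with $m=N/w^2$ blocks of side $w$. Let $d_i$ be the distance from pixel $i$ to the outermost ring of its block, and put $\phi_i=(d_i/w)^2$. In block $a$, set $f_i=C\phi_i1_{E_a}$.

A lit block adds at most $Cw^2$ to $\sum_if_i$, at most $C$ to $P(f)$, and at most $2C$ to $H(f)$. With $\sigma=\kappa_0N/(16C)\le m$, the scene therefore lies in the class. Take $b=64Bw^2$. Then $mb\ge BN$, and $\sigma b\ge1$ because $C\le N$.

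The central quarter of a block has $\phi_i\ge1/16$, so $\sum_i\phi_i^2\ge w^2/1024$ over the block. Project the estimated pixel values of block $a$ orthogonally onto the vector $C\phi$. This gives an estimate $\hat e_a$ of $|E_a|$, and the squared error of the block is at least $C^2w^2(\hat e_a-|E_a|)^2/1024$. By Lemma A.1, the total squared error is at least a constant times $C^2w^2\sigma/b=NC\kappa_0/(1024B)$.

The larger of the two lower bounds proves Theorem 2. □

### A.6 Fixed Neighbors, Section 6.2

**The scene.** A label $z$ consists of independent random numbers, with joint law $\nu$. The offset $\xi$ is uniform on $[0,n/2]$. The coefficients $\xi_{s,a}$ are uniform on $[0,1/8]$, for integers $0\le s\le\log_2n$ and $0\le a\le n/2^s$. They define a curve and a band of pixels,

$$y_z(x)=\xi+\sum_{s,a}\xi_{s,a}\,\big(2^s-|x-a2^s|\big)_+,\qquad F(z)=\{(x,y)\in V:y_z(x)\le y<y_z(x)+k\}.$$

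Scale $s$ adds between $0$ and $2^s/8$ to the height, and at most $1/8$ to the absolute slope. Since $k\le n/8$, the band has exactly $k$ pixels in every column. Its slope is at most $k/8$, so it is connected.

Set $f_i(z)=\frac n{2k}1[i\in F(z)]$ and $p_i=f_i/n$. The remaining probability of each $p_i$ goes to one extra label with zero contribution. Then $C=n$, $\bar I=1/2$, $C\kappa=1/(4k)$ and $h\le2$.

Every pixel satisfies $\nu(i\in F)\le2k/n$. Equality holds in the rows $n/4+k\le y\le n/2$, which contain at least $N/8$ pixels. These pixels have $I_i=1$ and path tracing variance $n-1$.

**The curve is hard to predict.** For a nonempty set $S$ of columns, let $\mathcal F_S$ be generated by the values $y_z(x')$ for $x'\in S$. Let $\lambda\ge2$, and let $v$ be a pixel whose column $x$ is farther than $\lambda$ from $S$. Then

$$\nu(v\in F\mid\mathcal F_S)\le64k/\lambda .\tag{15}$$

To see this, choose $s$ with $\lambda/4<2^s\le\lambda/2$. The tent of scale $s$ centered nearest to $x$ vanishes on $S$ and exceeds $\lambda/8$ at $x$. Given all other coefficients, $y_z(x)$ is uniform on an interval longer than $\lambda/64$. This gives Equation 15.

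**Routes.** Condition on the neighbor lists. Draw an arrow from each pixel to every pixel that it lists in some pass, so that each pixel has at most $DL$ outgoing arrows. A *route* is a sequence of steps along arrows. A new sample $z$ drawn at pixel $j$ can reach pixel $i$ only if a route of at most $L$ steps leads from $i$ to $j$ inside $F(z)$.

Put $\Lambda=2^{12}k^2L^3D$. There may be exponentially many routes, so we count their endpoints through a smaller family of subsequences. A *certificate* from $v$ is a finite sequence of pixels. Its *end* is its last pixel, or $v$ if it is empty. Given $S$, the *mass* of a family of certificates is the sum over its members of the conditional probability, given $\mathcal F_S$, that all their pixels lie in $F$.

**Lemma A.2.** *Let $m\ge0$, let $v$ be a pixel, and let $S$ be a set of at most $L+1$ columns that contains the column of $v$. There is a family $\mathcal C_m(v,S)$ of certificates from $v$, not depending on $z$, with two properties.*

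1. *Every route from $v$ with at most $\min\{2^m,L+1-|S|\}$ steps has, among its pixels after $v$, a subsequence in $\mathcal C_m(v,S)$ with the same end.*
2. *The mass of $\mathcal C_m(v,S)$ is almost surely at most $\Lambda^{m+1}$.*

*Proof.* For $m=0$, take the empty certificate and all single steps. The mass is at most $DL+1\le\Lambda$.

Assume the claim for $m$. Write $\rho=\Lambda^{m+1}$ and $\lambda=128\,kDL\rho$. From a current pair $(v,S)$, we allow three kinds of pieces.

- A *segment* is a member of $\mathcal C_m(v,S)$. Segments have mass at most $\rho$.
- A *leap* is one step from $v$ to a column farther than $\lambda$ from $S$. By Equation 15, leaps have mass at most $64kDL/\lambda=1/(2\rho)$.
- A *skip* is any single pixel whose column is within $L\lambda$ of $S$. Each column has $k$ pixels in $F$, so skips have mass at most $k(L+1)(2L\lambda+1)\le6kL^2\lambda$.

After each piece, replace $v$ by its end and add its columns to $S$. Discard the sequence if $|S|$ exceeds $L+1$.

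Let $\mathcal C_{m+1}(v,S)$ consist of all concatenations of $a+1$ segments separated by $a$ leaps, for any $a\ge0$, in which at most one segment may be replaced by a skip. Whether a piece lies in $F$ is measurable with respect to the updated $\mathcal F_S$. By the tower property, the mass bounds of successive pieces therefore multiply. The total mass is at most

$$\sum_{a\ge0}2^{-a}\big(\rho+(a+1)\,6kL^2\lambda\big)=2\rho+24kL^2\lambda=(2+3072\,k^2L^3D)\rho\le\Lambda\rho .$$

It remains to check property 1. Take a route with at most $\min\{2^{m+1},L+1-|S|\}$ steps. Call a step *long* if it lands farther than $\lambda$ from the original $S$ and from all earlier columns of the route. The long steps divide the route into runs, of which at most one has more than $2^m$ steps.

Represent each long step by a leap. This is allowed because the current $S$ contains only original columns and earlier columns of the route. Represent each run of at most $2^m$ steps by a segment. The induction hypothesis applies, because $|S|$ grows by at most the number of steps already taken.

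Finally, consider the last pixel of a longer run. Every step that is not long lands within $\lambda$ of the original $S$ or of an earlier column. Tracing back at most $L$ times, we reach the original $S$ or the landing column of an earlier long step. All these columns are in the current $S$. So that last pixel is a skip. □

**Completing the proof.** Let $\mathcal R_i(z)$ be the set of endpoints of routes from $i$ that have at most $L$ steps and stay in $F(z)$. It is empty if $i\notin F(z)$. Apply Lemma A.2 with $m=\lceil\log_2L\rceil$ and with $S$ containing only the column of $i$. The event $i\in F$ is $\mathcal F_S$-measurable, so

$$\int|\mathcal R_i(z)|\,d\nu\le\frac{2k}n\,\Lambda^{2+\log_2L}.$$

Each pixel draws at most $DL$ new samples, which we may imagine drawn in advance. Each has density $1/(2k)$ on the labels that light its pixel. By the union bound,

$$\Pr[\hat I_i\ne0]\le\frac{DL}{2k}\int|\mathcal R_i(z)|\,d\nu\le\frac{\Lambda^{3+\log_2L}}n .$$

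This holds for every choice of lists, so it also holds without conditioning on them. If $\mathbb E[\hat I_i]=1$, Cauchy–Schwarz gives $\mathbb E[\hat I_i^2]\ge1/\Pr[\hat I_i\ne0]$. This is Equation 10, and Theorem 3 follows. □
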